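# A Subquadratic Method for Large Scale Convex Regression Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least squares (LS) estimator in convex regression solves a quadratic program with $N(N-1)$ constraints, where $N$ is the number of observations. Existing worst-case bounds for computing it are at least quadratic in $N$. We give a randomized first-order method that is subquadratic in every fixed dimension $n$, for every data set. It returns an exactly feasible fit whose distance to the LS fit is at most $\epsilon$ times the norm of the LS residual. Up to polylogarithmic factors it takes $N^{2-2/(\lceil n/2\rceil+1)+\nu}/\epsilon$ operations, for any $\nu>0$. This is almost linear in $N$ when $n\le2$. A smaller exponent of $N$ would improve the classical bound for the bichromatic closest pair problem.

## I. Introduction

In *convex regression* (CR), one observes pairs $(x_j,\bar y_j)\in\mathbb R^n\times\mathbb R$, $j=1,\dots,N$, and looks for a convex function that explains them. The problem arises when estimating utility, production and value functions. The LS estimator needs no tuning parameter and is consistent [3], [4]. It is obtained from the quadratic program (QP)

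$$\min_{y,\xi}\ \tfrac12\|y-\bar y\|_2^2\quad\text{s.t.}\quad y_j\ge y_i+\xi_i^{\mathsf T}(x_j-x_i),\quad 1\le i\ne j\le N. \tag{1}$$

We abbreviate the constraints as $A_1y+A_2\xi\ge0$. The optimal vector of fitted values, $y^*$, is unique.

The number of constraints is the main obstacle to solving (1). Aybat and Wang [1] add a Tikhonov term $\frac\gamma2\|\xi\|_2^2$ and solve a partial dual by a parallel accelerated gradient method, P-APG. Their main result [1, Theorem 2] says that the point recovered from a $\delta$-optimal dual solution satisfies

$$\|y_\delta-y^*\|_2\le B_\xi\sqrt\gamma+\sigma_{\max}(C)\sqrt{2\delta/\gamma},\qquad \|(A_1y_\delta+A_2\xi_\delta)_-\|_2\le\sigma_{\max}(C)\sqrt{2\delta/\gamma}. \tag{2}$$

Here $B_\xi$ bounds the optimal slopes and $C$ is the matrix of dualized constraints. In [2] they reduce the last term of the first bound to $\sqrt{2\delta}$. An error of order $\epsilon$ then takes $O(\epsilon^{-2})$ iterations, with a constant that is polynomial in $B_\xi$, $\sigma_{\max}(C)$ and the norm of a dual solution. Each iteration updates order $N^2$ multipliers.

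Later solvers use augmented Lagrangians and constraint generation [5]–[7]. Chen and Mazumder [8] prove linear convergence for $\gamma>0$ at a data-dependent rate, with a total work bound that is at least quadratic in $N$. Siahkamari et al. [9] solve a slope-penalized variant to mean squared error gap $\epsilon^2$ in $O(N^3/\epsilon^2)$ operations for fixed $n$. For uniform random designs, Senapati and Blanchet [10] show that $o(N^2)$ nearest-neighbor constraints preserve the statistical rate. To our knowledge, no subquadratic bound has been published for approximating (1) on arbitrary multivariate data.

In this paper we smooth the problem differently and replace (2) by

$$\|y-y^*\|_2\le\sqrt\mu\,\|y^*-\bar y\|_2+2\sqrt\delta,\qquad (A_1y+A_2\xi)_-=0, \tag{3}$$

where $\mu$ is the smoothing parameter and $\delta$ is the optimality gap in the smoothed problem. The main result, Theorem 4, shows that relative error $\epsilon$ is reached in subquadratic time. The cost grows like $1/\epsilon$ and depends on $B_\xi$ only through a logarithm.

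The method builds on several known tools. Smoothing goes back to Nesterov [11]. The epoch structure comes from accelerated variance reduction [12], in the single-sequence form of Zhou, Shang and Cheng [13]. The sampling rule adapts "sampling from the sum" of Carmon et al. [14]. The search tree is that of Agarwal and Matoušek [17]. Gupta et al. [19] evaluate softmax sums from moments stored in a range searching structure, and Huang and Chen [20] evaluate such sums within the best known bounds for maximum inner product search. Lemmas 5 and 6 are counterparts of those results for power sums over points that move.

Below, we first derive (3), then give the algorithm, and then show how to solve its subproblems in sublinear time. We end with a comparison of complexity bounds.

## II. Methodology

No statistical model or general position is assumed. Let $N\ge2$ and $\epsilon\in(0,1]$. Fix $n\ge1$ and $\nu\in(0,1)$; hidden constants depend only on these two numbers. We count operations on real numbers, including roots, logarithms, rounding and uniform random draws. Set

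$$m:=\lceil n/2\rceil,\qquad c(n):=2-\frac2{m+1},\qquad \rho:=\|y^*-\bar y\|_2 .$$

Let $\|x_j\|_\infty\le B_x$ for all $j$. Let $B_\xi$ be a known bound on $\max_i\|\xi_i^*\|_\infty$ for some optimal $(y^*,\xi^*)$. A very crude bound suffices, and Section III gives one for integer data.

Since $y^*$ is the projection of $\bar y$ onto a polyhedral cone, every feasible $y$ satisfies

$$\|y-y^*\|_2^2\le\|y-\bar y\|_2^2-\rho^2. \tag{4}$$

### A. Separability

Identify an affine function $a$ on $\mathbb R^n$ with its $n+1$ coefficients, and write $Xa:=(a(x_j))_{j=1}^N$. For $b\in\mathbb R^N$, the convex envelope of $b$ at $x_i$ is

$$E_i(b):=\max\{a(x_i):\ Xa\le b\}\le b_i. \tag{5}$$

Any maximizer satisfies $a(x_j)\le E_j(b)$ for all $j$. Hence $E(b)$, together with the slopes of the maximizers, is feasible for (1).

Matoušek [16] shows that, for $N\le Z\le N^m$, a set of $N$ halfspaces in $\mathbb R^{n+1}$ can be preprocessed in time $O(Z^{1+\nu})$ so that any linear function is maximized over their intersection in time $O(N^{1+\nu}Z^{-1/m})$. This holds for every $\nu>0$. With $Z=N^{c(n)}$, it gives $E(b)$ and the slopes in $O(N^{c(n)+\nu})$ operations.

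Consider the unconstrained objective

$$F(s):=\tfrac12\|s\|_2^2+\tfrac12\sum_{i=1}^N\big(\bar y_i-E_i(\bar y+s)\big)_+^2,\qquad s\in\mathbb R^N .$$

For fixed $s$, it separates into $N$ problems with $n+1$ variables each.

**Lemma 1.** *For every $s$, the vector $y=E(\bar y+s)$ satisfies $\|y-\bar y\|_2^2\le2F(s)$. Moreover, $\rho^2\le2F(0)\le4N\rho^2$.*

*Proof.* By (5), $(y_i-\bar y_i)_+\le|s_i|$, which gives the first claim. Since $E(\bar y)$ is feasible, $\rho^2\le2F(0)$ follows.

The map $E$ is monotone, commutes with adding constants, and fixes $y^*$. Thus $\bar y\ge y^*-\rho\mathbf 1$ implies $E(\bar y)\ge y^*-\rho\mathbf 1\ge\bar y-2\rho\mathbf 1$. ∎

If $F(0)=0$, then $E(\bar y)=\bar y$ solves (1) and we stop. Otherwise, we rescale the data and $B_\xi$ so that $B_x=1$ and $2F(0)=1$. Then $1/(4N)\le\rho^2\le1$. In these units, define

$$R:=1+\|\bar y\|_\infty+nB_\xi,\qquad \mathcal A:=[-R,R]^{n+1},\qquad P:=2NR/\epsilon\ge4 .$$

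The box $\mathcal A$ contains all the functions $a_i^*(x):=y_i^*+\xi_i^{*\mathsf T}(x-x_i)$. In the original units,

$$P\le\frac{2N}{\epsilon}\Big(1+\frac{\|\bar y\|_\infty+nB_xB_\xi}{\rho}\Big).$$

### B. Smoothing Approach

Let $\mu\in(0,1]$, let $q\ge1+\log_2P$ be an integer, and let $p:=q/(q-1)$. Then $N^{1/q}\le N^{p-1}\le2$. For $v\in\mathbb R^N$, define

$$h(v):=\tfrac12\|v_+\|_q^2=\max_{\lambda\ge0}\big\{\lambda^{\mathsf T}v-\tfrac12\|\lambda\|_p^2\big\}.$$

The maximizer is $\nabla h(v)$. Its entries are $(v_j)_+^{q-1}\|v_+\|_q^{2-q}$, and it is zero if $v_+=0$. We use $h$ to penalize the constraints in (5):

$$\Phi_i(a,s):=\tfrac12(\bar y_i-a(x_i))_+^2+\tfrac1\mu h(Xa-\bar y-s),$$

$$f_i(s):=\min_{a\in\mathcal A}\Phi_i(a,s),\qquad \phi(s):=\tfrac12\|s\|_2^2+\sum_{i=1}^Nf_i(s). \tag{6}$$

Each $\Phi_i$ is jointly convex, so $\phi$ is 1-strongly convex. Let $s^\circ$ be its minimizer, and let $\Delta(s):=\phi(s)-\phi(s^\circ)$.

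**Lemma 2.** *We have $s^\circ\in\mathcal Q:=[-1,1]^N$. If $\Delta(s)\le\delta$, then $y=E(\bar y+s)$ satisfies*

$$\|y-y^*\|_2^2\le\|y-\bar y\|_2^2-\rho^2\le\mu\rho^2+4\delta .$$

*In particular, (3) holds.*

*Proof.* Take $s'=(y^*-\bar y)_+$. Then $Xa_i^*\le y^*\le\bar y+s'$, so the penalty vanishes at $(a_i^*,s')$. Hence $\phi(s^\circ)\le\phi(s')\le\rho^2/2$, and so $\|s^\circ\|_2\le1$.

For any $a$, put $t=\|(Xa-\bar y-s)_+\|_q$. Then $a-t$ is feasible in (5) with $b=\bar y+s$. By the Cauchy–Schwarz inequality,

$$\big(\bar y_i-E_i(\bar y+s)\big)_+^2\le\big((\bar y_i-a(x_i))_++t\big)^2\le2(1+\mu)\Phi_i(a,s).$$

Therefore $2F(s)\le2(1+\mu)\phi(s)\le(1+\mu)(\rho^2+2\delta)$. Lemma 1 and (4) finish the proof. ∎

The gradient of $f_i$ can have $N$ nonzero entries, so we cannot afford to write it down. The next lemma shows that one sampled entry estimates a difference of two gradients well enough. For $\theta,\theta'\in\mathbb R_+^N$, define

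$$\pi_j(\theta,\theta'):=\frac1{2N}+\frac{\theta_j+\theta_j'}{2\|\theta+\theta'\|_1},\qquad V(\theta,\theta'):=\sum_j\frac{(\theta_j-\theta_j')^2}{\pi_j(\theta,\theta')},$$

with $\pi$ uniform if both vectors vanish. Since $\pi$ is a probability vector, $V(\theta,\theta')\ge\|\theta-\theta'\|_1^2$. Put $\theta(a,s):=\mu^{-1}\nabla h(Xa-\bar y-s)$.

**Lemma 3.** *Let $a$ attain $f_i(s)$, and let $\theta=\theta(a,s)$. For all $a'\in\mathcal A$ and $w\in\mathbb R^N$, with $\theta'=\theta(a',w)$,*

$$\Phi_i(a',w)\ge f_i(s)-\theta^{\mathsf T}(w-s)+\frac{\mu}{128q}V(\theta,\theta'). \tag{7}$$

*Proof.* Let $v=Xa-\bar y-s$, $v'=Xa'-\bar y-w$, $\lambda=\mu\theta$ and $\lambda'=\mu\theta'$. The first term of $\Phi_i$ is convex, and optimality gives $\nabla_a\Phi_i(a,s)^{\mathsf T}(a'-a)\ge0$. Since $V$ is homogeneous of degree two, it suffices to prove

$$h(v')-h(v)-\lambda^{\mathsf T}(v'-v)\ge\frac{V(\lambda,\lambda')}{128q}. \tag{8}$$

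We may assume $\lambda+\lambda'\ne0$. Let $\Gamma(\cdot)=\langle\cdot,v'\rangle-\frac12\|\cdot\|_p^2$, $\lambda_t=(1-t)\lambda+t\lambda'$ and $\chi(t)=\frac12\|\lambda_t\|_p^2$. The left side of (8) equals $\Gamma(\lambda')-\Gamma(\lambda)$. Since $\Gamma(\lambda')\ge\Gamma(\lambda_{1/2})$, this is at least

$$2\Gamma(\lambda_{1/2})-\Gamma(\lambda)-\Gamma(\lambda')=\chi(0)+\chi(1)-2\chi(\tfrac12)=\int_0^1\min\{t,1-t\}\,\chi''(t)\,dt .$$

Differentiating twice and dropping a square with coefficient $2-p\ge0$ gives

$$\chi''(t)\ge(p-1)\sum_{j:\,\lambda_j+\lambda_j'>0}\Big(\frac{\lambda_{t,j}}{\|\lambda_t\|_p}\Big)^{p-2}(\lambda_j-\lambda_j')^2 .$$

For $t\in[\frac14,\frac34]$ we have $\lambda_{t,j}\le\frac34(\lambda_j+\lambda'_j)$ and $\|\lambda_t\|_p\ge\frac18\|\lambda+\lambda'\|_1$. The ratio in the sum is therefore at most $12\pi_j$. Since $12\pi_j\ge1/N$,

$$(12\pi_j)^{2-p}\le12\pi_jN^{p-1}\le24\pi_j .$$

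Thus $\chi''(t)\ge V(\lambda,\lambda')/(24q)$ on $[\frac14,\frac34]$. The weight $\min\{t,1-t\}$ has integral $3/16$ over this interval, which proves (8). ∎

By (7), $f_i$ lies between an affine function and $\Phi_i(a,\cdot)$, and these two agree to first order at $s$. So $f_i$ is differentiable, and $\theta_i(s):=-\nabla f_i(s)$ equals $\theta(a,s)$ for every minimizer $a$. Summing (7) over $i$ gives

$$D(w,s):=\phi(w)-\phi(s)-\nabla\phi(s)^{\mathsf T}(w-s)\ge\tfrac12\|w-s\|_2^2+\frac\mu{128q}\sum_iV_i, \tag{9}$$

where $V_i:=V(\theta_i(s),\theta_i(w))$.

### C. Sparse Accelerated Projected Gradient (S-APG) Algorithm

Given a point $s$ and an anchor $w$, let $G=\nabla\phi(w)$. Draw $i$ uniformly, draw $j$ from $\pi=\pi(\theta_i(s),\theta_i(w))$, and draw $k$ with probability $|G_k|/\|G\|_1$. With $e_j$ the $j$-th unit vector, define

$$g(s,w):=\|G\|_1\operatorname{sign}(G_k)\,e_k+N(s_i-w_i)\,e_i-N\,\frac{\theta_{ij}(s)-\theta_{ij}(w)}{\pi_j}\,e_j . \tag{10}$$

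The first term is omitted if $G=0$. This vector has at most three nonzero entries, and its mean is $\nabla\phi(s)$. Let $M:=384qN/\mu$. By (9),

$$\mathbb E\|g\|_1^2\le3\|G\|_1^2+3N\|s-w\|_2^2+3N\sum_iV_i\le3\|G\|_1^2+M\,D(w,s). \tag{11}$$

Similarly,

$$\|\nabla\phi(s)-\nabla\phi(w)\|_1^2\le2N\|s-w\|_2^2+2N\sum_iV_i\le M\,D(w,s).$$

Convexity gives $D(w,s)\le(\nabla\phi(s)-\nabla\phi(w))^{\mathsf T}(s-w)$. Hence

$$\|\nabla\phi(s)-\nabla\phi(w)\|_1\le M\|s-w\|_\infty. \tag{12}$$

The subproblems in (6) are solved inexactly. For arguments of Euclidean norm at most $2P$, the algorithm uses approximations $\tilde\nabla\phi$ and $\tilde g$ of accuracy $\zeta$, in the following sense.

- **(O1)** $\|\tilde\nabla\phi(u)-\nabla\phi(u)\|_1\le\zeta$.
- **(O2)** $\tilde g(s,w)$ has at most three nonzero entries. Conditionally on the past, it can be coupled with $g(s,w)$ so that $\mathbb E\|\tilde g-g\|_1^2\le\zeta^2$.

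The method is displayed in Fig. 1, where $\Pi_{\mathcal Q}$ is the projection onto $\mathcal Q$. For a sufficiently large constant $C_0$, its parameters are

$$\mu=\frac{\epsilon^2}2,\quad q=\lceil C_0\log_2P\rceil,\quad \alpha=\sqrt{\frac N{96M}}=\frac1{192}\sqrt{\frac\mu q},\quad K=\Big\lceil\frac4\alpha\Big\rceil,\quad S=\lceil6\log_2P\rceil .$$

> **Algorithm S-APG** $(\epsilon)$
>
> Stage 0: Take $u=0$.
>
> Stages $1,\dots,S$:
> 1. Set $z=\Pi_{\mathcal Q}(u)$.
> 2. Repeat the following *epoch* $K$ times.
>    - a) Set $H=\tilde\nabla\phi(u)$ and $w=u-M^{-1}\|H\|_1\operatorname{sign}(H)$.
>    - b) For $t=1,\dots,N$, set $s_t=(1-\alpha)w+\alpha z$, and then $z\leftarrow\Pi_{\mathcal Q}\big(z-\frac\alpha N\tilde g(s_t,w)\big)$.
>    - c) Set $u=\frac1N\sum_ts_t$.
> 3. Replace $u$ by the average of the $K$ vectors computed in Step 2c.
>
> Return $y=E(\bar y+u)$ and the slopes $\xi$ from (5).

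*Fig. 1. Sparse accelerated projected gradient algorithm.*

**Theorem 4.** *For every data set and every $\epsilon\in(0,1]$, S-APG returns $(y,\xi)$ with $A_1y+A_2\xi\ge0$. With probability at least $1-1/N$,*

$$\|y-y^*\|_2\le\epsilon\|y^*-\bar y\|_2\qquad\text{and}\qquad\|y-\bar y\|_2^2\le(1+\epsilon^2)\|y^*-\bar y\|_2^2 .$$

*The total number of operations, including all subproblems, is*

$$O\Big(N^{2-\frac2{\lceil n/2\rceil+1}+\nu}\;\epsilon^{-1}\log^{O(1)}P\Big).$$

*Proof.* By Lemma 7 below, if $C_0$ is large enough, then (O1) and (O2) hold with $\zeta\le\alpha P^{-4}/4$, and an epoch costs $N^{c(n)+\nu}q^{O(1)}$ operations. There are $SK=O(\epsilon^{-1}\log^{3/2}P)$ epochs, which gives the operation count. Feasibility was shown after (5). It remains to prove the error bounds.

*Step 2a.* Let $\kappa=\|H\|_1$ and $G=\nabla\phi(w)$. By (12) and (O1),

$$\phi(w)\le\phi(u)-\frac{\kappa^2/2-\kappa\zeta}M,\qquad\|G\|_1\le2\kappa+\zeta .$$

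Since $(2\kappa+\zeta)^2/16-\kappa^2/2+\kappa\zeta\le2\zeta^2$ for every $\kappa$, we obtain

$$\Delta(w)+\frac{\|G\|_1^2}{16M}\le\Delta(u)+\zeta. \tag{13}$$

*Bounded iterates.* Taking $a=0$ in (6) shows that $\phi\le3NR^2/\mu\le P^2$ on $\mathcal Q$. Step 2a increases $\phi$ by at most $\zeta$. Every other iterate is a convex combination of earlier iterates and points of $\mathcal Q$. Since $SK\zeta\le1$, induction gives $\phi\le2P^2$ at all iterates. Their norms are therefore at most $2P$, as (O1) and (O2) require.

*Step 2b.* Consider one update from $z$ to $z^+$, write $s=s_t$, and condition on the past. The projection is nonexpansive, $\|z-s^\circ\|_\infty\le2$, and $\mathbb E\|\tilde g\|_2^2\le2\mathbb E\|g\|_1^2+2\zeta^2$. Expanding $\|z^+-s^\circ\|_2^2$, and using (11) and $\alpha^2/N=1/(96M)$, gives

$$\alpha\nabla\phi(s)^{\mathsf T}(z-s^\circ)\le\frac N2\Big(\|z-s^\circ\|_2^2-\mathbb E\|z^+-s^\circ\|_2^2\Big)+2\alpha\zeta+\frac{3\|G\|_1^2+M\,D(w,s)+\zeta^2}{96M}.$$

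We have $\alpha(z-s^\circ)=\alpha(s-s^\circ)+(1-\alpha)(s-w)$. By convexity and the definition of $D$, the left side is at least

$$\Delta(s)-(1-\alpha)\Delta(w)+(1-\alpha)D(w,s).$$

Since $\alpha\le\frac12$, the term in $D$ on the left dominates the one on the right, and (13) absorbs $\|G\|_1^2/(32M)$. Thus

$$\Delta(s)\le(1-\alpha)\Delta(u)+\frac N2\Big(\|z-s^\circ\|_2^2-\mathbb E\|z^+-s^\circ\|_2^2\Big)+2\zeta .$$

*One stage.* Let $(u_k,z_k)$ be the values after $k$ epochs of the stage. Averaging the last inequality over $t$ yields

$$\mathbb E\big[\Delta(u_k)+\tfrac12\|z_k-s^\circ\|_2^2\big]\le\mathbb E\big[(1-\alpha)\Delta(u_{k-1})+\tfrac12\|z_{k-1}-s^\circ\|_2^2\big]+2\zeta .$$

Strong convexity gives $\frac12\|z_0-s^\circ\|_2^2\le\Delta(u_0)$. Summing over $k$, we get

$$\alpha\sum_{k=1}^K\mathbb E\Delta(u_k)\le2\,\mathbb E\Delta(u_0)+2K\zeta .$$

The output of Step 3 therefore has expected gap at most $\frac12\mathbb E\Delta(u_0)+2\zeta/\alpha$.

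After $S$ stages,

$$\mathbb E\Delta(u)\le2^{-S}P^2+\frac{4\zeta}\alpha\le2P^{-4}\le\frac{\epsilon^2}{32N^2}.$$

By Markov's inequality, $\Delta(u)\le\epsilon^2/(32N)\le\epsilon^2\rho^2/8$ with probability at least $1-1/N$. Lemma 2 now gives both error bounds. ∎

### D. A Sublinear Method for the Subproblems

In this subsection, $\tau$ denotes any quantity of the form $O(N^{c(n)-1+\nu}q^{O(1)})$. A quantity is *negligible* if it is at most $P^{c_1}2^{-c_2q}$, for constants $c_1,c_2>0$ that do not depend on $C_0$. Negligible quantities stay negligible under square roots and under multiplication by $(Pq)^{O(1)}$. Increasing $C_0$ makes any of them smaller than $\alpha P^{-4}/4$. Put $\omega:=2^{-q}$.

We store the points $(x_j,b_j)\in\mathbb R^{n+1}$, where $b=\bar y+s$. The *slack* of point $j$ at an affine function $a$ is $\sigma_j:=b_j-a(x_j)$. All points, and the coefficient vectors of all queries below, lie in known boxes of side $O(P)$.

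A hyperplane *crosses* a simplex if the simplex has points strictly on both sides of it. For a set of $k$ points and a parameter $r$, call $a$ *shallow* if at most $k/r$ of the points have negative slack. We use two theorems of Matoušek [15]. There is a constant $C_1$, depending only on $n$, such that for each fixed $r$ and all sufficiently large $k$, the following can be computed in $O(k\log k)$ time for $k$ points in general position.

- **Shallow cutting.** At most $C_1r^m$ closed, possibly unbounded simplices in coefficient space that cover all shallow $a$. Each is crossed by at most $k/r$ of the hyperplanes $\{a:\ a(x_j)=b_j\}$.
- **Shallow partition** (for $m\ge2$). A partition of the points into at most $r$ parts of size at most $3k/r$, each enclosed in a simplex. The graph of any shallow $a$ crosses at most $C_1r^{1-1/m}$ of these simplices.

**Lemma 5.** *An initially empty point set can be maintained under $O(N)$ insertions and deletions, in total time and memory $N\tau$, together with a family of subsets called blocks. A query $a$ takes time $\tau$. It either fails or partitions the current points into at most $\tau$ blocks, and:*

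1. *it fails only if $\min_j\sigma_j\le\omega$;*
2. *if it succeeds, then $\min_j\sigma_j\ge-\omega$, and $\sigma_j\le2\sigma_{j'}+4\omega$ whenever $j,j'$ lie in the same returned block.*

*Each block is stored as a balanced search tree on its indices. Every tree node holds the sums, over its subtree, of all monomials of degree at most $q$ in $(x_j,b_j)$.*

*Proof.* When a point is inserted, make a randomly perturbed copy whose slacks differ from the original ones by at most $\omega$ for all queries. The copies are in general position almost surely. We use the copies for the geometry and the originals for the monomial sums. For the rest of the proof, slacks refer to the copies. It suffices to show that a query succeeds when all slacks are positive, and that success implies $0\le\sigma_j\le2\sigma_{j'}+\omega$ within each block.

*From certificates to blocks.* Suppose a set $U$ of points comes with numbers $A_{jv}\in[0,B]$, where $B=P^{O(1)}$ and $v$ ranges over $v_0=O(1)$ values. We say that $U$ is *certified* for $a$ if

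$$\sigma_j=\sum_vA_{jv}\beta_v\quad\text{for all }j\in U,\qquad\text{with some }\beta_v\in[0,B].$$

Split $U$ in advance into blocks according to the vector $(\lfloor\log_2(A_{jv}+\omega')\rfloor)_v$, where $\omega'=\omega/(v_0B)$. This gives $q^{O(1)}$ blocks. Within a block, $A_{jv}\le2A_{j'v}+\omega'$ for every $v$. Hence $0\le\sigma_j\le2\sigma_{j'}+\omega$ whenever $U$ is certified.

*The tree.* We first allow only deletions, following [17]. Let $r$ be a large constant. Let $N_0=N^{1/(m+1)}$ if $m\ge2$, and $N_0=\infty$ if $m=1$. A node built on $k$ points is rebuilt, with its subtree, once $k/r$ of them have been deleted. Consequently, a query with all current slacks positive is shallow at every node. Nodes are of three types.

A node of bounded size is a leaf. It checks the slacks directly and uses singleton blocks.

Any other node with $k\le N_0$ computes a shallow cutting. The *conflict list* of a simplex $T$ consists of the points with negative slack somewhere in $T$. Discard the simplices whose lists are longer than $3k/r$. Call a point *heavy* if it is in more than $6C_1r^{m-1}$ of the remaining lists, and *light* otherwise. At most $k/2$ points are heavy, and they form one child. For each $T$, the light points in its list form a child, and the other light points form a set $U_T$.

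The set $U_T$ is certified for every query in $T$. Indeed, intersect $T$ with the query box, let $A_{jv}$ be the slack of $j$ at vertex $v$ of this polytope, and let $\beta$ express the query as a convex combination of the vertices.

A query finds a retained simplex $T$ that contains it, outputs the blocks of $U_T$, and recurses into the child of $T$ and the heavy child. It fails if no such $T$ exists. This cannot happen when all current slacks are positive. In that case some simplex $T$ contains the query. Each point in its list either has a hyperplane crossing $T$, or has nonpositive slack on all of $T$ and so has been deleted. The list thus has at most $2k/r$ points, and $T$ was retained.

A non-leaf node with $k>N_0$ computes a shallow partition and makes each part a child. A part is certified if its simplex lies weakly above the graph of $a$. To see this, intersect the simplex with the box of points, let $A_{jv}$ express point $j$ as a convex combination of the vertices, and let $\beta_v$ be the slack of vertex $v$.

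Here a query outputs the blocks of the certified parts and recurses into the crossed parts. It fails if more than $C_1r^{1-1/m}$ simplices are crossed, or if some remaining part still has a point. Neither happens when all current slacks are positive.

*Cost.* We suppress factors $q^{O(1)}$, which include $\log N$ and the cost of maintaining monomial sums. For $k\le N_0$, the build, query and amortized deletion costs satisfy

$$\begin{aligned}
T_b(k)&\le C_1r^m\,T_b(3k/r)+T_b(k/2)+O(k),\\
T_q(k)&\le T_q(3k/r)+T_q(k/2)+O(1),\\
T_d(k)&\le\max\{6C_1r^{m-1}T_d(3k/r),\ T_d(k/2)\}+O(T_b(k)/k).
\end{aligned}$$

Choose $r$ so that $6C_13^{m+1}r^{-\nu}<\frac12$ and $(3/r)^\nu+2^{-\nu}<1$. Induction gives $T_b=O(k^{m+\nu})$, $T_q=O(k^\nu)$ and $T_d=O(k^{m-1+\nu})$. This settles the case $m=1$.

For $m\ge2$, the nodes with $k>N_0$ form $O(\log N)$ levels of disjoint sets. Building costs $O(N_0^{m-1+\nu})$ per point, and so does an amortized deletion. At these nodes,

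$$T_q(k)\le C_1r^{1-1/m}\,T_q(3k/r)+O(1),$$

so a query costs $O((N/N_0)^{1-1/m}N^\nu)$. By the choice of $N_0$,

$$N_0^{m-1}=(N/N_0)^{1-1/m}=N^{c(n)-1}.$$

Finally, handle insertions by the logarithmic method [18]: keep $O(\log N)$ deletion-only trees, merge them as in a binary counter, and query all of them. Each inserted point takes part in $O(\log N)$ merges. ∎

**Lemma 6.** *Let $a\in\mathcal A$ and $v=Xa-b$. In time $\tau$ one can find a disjoint union $J$ of at most $\tau$ blocks, with $v_j\ge0$ on $J$, having the following property. If $\hat v$ equals $v$ on $J$ and zero elsewhere, then $|h(\hat v)-h(v)|$ and $\|\nabla h(\hat v)-\nabla h(v)\|_1$ are negligible.*

*Proof.* Let $\bar v=\max_jv_j$. The query $a-t$ has slacks $t-v_j$, so it succeeds for a known $t=O(P)$. If it succeeds at $t=0$, then $\bar v\le\omega$ and we take $J=\emptyset$.

Otherwise, $O(q)$ bisection steps find a successful $t$ within $\omega$ of a failing value. Lemma 5 then gives $t-2\omega\le\bar v\le t+\omega$. If $t\le100\omega$, we again take $J=\emptyset$.

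If $t>100\omega$, inspect one point in each returned block, and put the block in $J$ if that point has slack at most $t/3$. On $J$, all slacks are at most $2t/3+4\omega\le t$, so $v_j\ge0$. Off $J$, all slacks are at least $t/6-2\omega\ge t/7$, so $v_j\le0.9\,\bar v$. In particular, $\bar v$ is attained in $J$, and

$$1\le\|v_+\|_q^q\big/\|\hat v\|_q^q\le1+N\cdot0.9^q .$$

The two values of $h$, and the gradient entries on $J$, thus agree up to a factor $1+N\cdot0.9^q$. The entries of $\nabla h(v)$ off $J$ are at most $0.9^{q-1}\bar v$. Since $\bar v=O(P)$, all these errors are negligible. ∎

On $J$, both $v_j^q$ and $v_j^{q-1}$ are polynomials in $(x_j,b_j)$. The stored monomial sums therefore give $h(\hat v)$ and $\|\nabla h(\hat v)\|_1$ in time $\tau$. In the same time we can evaluate any entry of $\nabla h(\hat v)$. We can also draw an index with probability proportional to these entries, by choosing a block and descending its tree.

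**Lemma 7.** *Conditions (O1) and (O2) can be met with negligible $\zeta$ in $N\tau$ operations per epoch.*

*Proof.* *One subproblem.* The function $\Phi_i(\cdot,s)$ is convex and $P^{O(1)}$-Lipschitz on $\mathcal A$. Lemma 6 evaluates it with negligible error. We minimize it by nested ternary search.

In one variable, suppose values are known within $e$. By convexity, discarding the outer third next to the larger of the two interior values raises the minimum by at most $2e$. After $O(q)$ steps the interval is shorter than $2^{-q}$, so any of its points is optimal within $O(qe)+P^{O(1)}2^{-q}$. Partial minimization preserves convexity and the Lipschitz bound. By induction on the $n+1$ variables, $q^{O(1)}$ evaluations give a point $\tilde a\in\mathcal A$ with negligible suboptimality.

By Lemma 3 with $w=s$, the error $\|\theta(\tilde a,s)-\theta_i(s)\|_1$ is negligible. Apply Lemma 6 to $\tilde a$ and set $\tilde\theta_i(s):=\mu^{-1}\nabla h(\hat v)$. This vector has negligible $\ell_1$ error. It equals one polynomial on at most $\tau$ blocks and vanishes elsewhere.

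*Full gradients.* Insert the $N$ points and solve the $N$ subproblems. For each $i$, add the polynomial of $\tilde\theta_i$ to an accumulator at each of its blocks. Then evaluate each accumulator at the points of its block. The total size of the blocks is at most $N\tau$, so this computes $\sum_i\tilde\theta_i$ in time $N\tau$. This proves (O1).

*Sparse estimates.* Define $\tilde g$ by (10), using $\tilde\theta_i$ and $\tilde\nabla\phi(w)$ in both the formula and the sampling rules. Since $\pi_j\ge1/(2N)$, both $g$ and $\tilde g$ have norm at most $P^{O(1)}$. Let $e$ be a negligible bound on the $\ell_1$ errors above, and use the same $i$ for both vectors.

If $\|\theta_i(s)+\theta_i(w)\|_1\le\sqrt e$, both versions of the last term in (10) are negligible. Otherwise, the two distributions of $j$ differ by $O(\sqrt e)$ in $\ell_1$. The draws can then be coupled to agree except with probability $O(\sqrt e)$, and when they agree the terms differ negligibly. The same two cases, applied to $\|G\|_1$ and the pair $(k,\operatorname{sign}G_k)$, handle the first term. This proves (O2).

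*One epoch.* An epoch computes two full gradients, at $u$ and at $w$. It keeps the structure for $w$ and maintains a second structure for $s_t$. Each of its $N$ steps solves two subproblems and changes at most three coordinates of $z$. The anchor $w$ is fixed during the epoch, so at most three points are deleted and reinserted per step. The average in Step 2c takes $O(N)$ operations if we record when each coordinate changes. ∎

## III. Complexity Study

Table I compares the bounds for fixed $n$, omitting logarithmic factors. The exponent $c(n)$ equals $1$ for $n=1,2$, equals $4/3$ for $n=3,4$, and equals $3/2$ for $n=5,6$.

*Table I. Comparison of worst-case bounds.*

| Method | Guarantee | Operations |
|---|---|---|
| P-APG, analysis of [1] | distance $\epsilon$, approximately feasible | $N^2\epsilon^{-3}$ times data-dependent factors |
| P-APG, analysis of [2] | distance $\epsilon$, approximately feasible | $N^2\epsilon^{-2}$ times data-dependent factors |
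| ADMM [9] | mean squared error gap $\epsilon^2$, penalized problem | $N^3\epsilon^{-2}$ |
| S-APG | distance $\epsilon\rho$, exactly feasible | $N^{c(n)+\nu}\epsilon^{-1}$ |

To reach absolute distance $\epsilon\le\rho$, multiply the last bound by $\rho\le\|\bar y\|_2$.

For integer data of magnitude at most $W\ge2$, no slope bound needs to be supplied. Indeed, $\|y^*\|_2\le\|\bar y\|_2$, and Cramer's rule applied to a basic solution of the constraints on $\xi_i$ allows $B_\xi=2\,n!\,(2W)^{n-1}\|\bar y\|_2$. Each $E_i(\bar y)$ is rational with denominator $W^{O(1)}$, so $F(0)$ is either zero or at least $W^{-O(1)}$. Hence $\log P=O(\log(NW/\epsilon))$.

The *bichromatic closest pair* problem asks for the least Euclidean distance between $N$ red and $N$ blue points in $\mathbb R^n$. Agarwal et al. [21] solve it in time $O(N^{c(n)+\nu})$, and we know of no better exponent. The next lemma shows that lowering the exponent of $N$ in Theorem 4, even for $\epsilon=\frac12$, would lower theirs for coordinates with $O(\log N)$ bits.

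**Lemma 8.** *Let the red and blue points lie in $\{0,\dots,W\}^n$. Their least distance can be found from $O(\log W)$ instances of (1), each solved to accuracy $\|y-y^*\|_2\le\rho/2$. Each instance has dimension $n$, at most $(2n+2)N$ observations, and rational data with $O(\log W)$ bits.*

*Proof.* Let $\Lambda\in(0,nW^2+1)$ be half of an odd integer, and let $\eta=1/(8nW)$. Give each blue point $x$ the response $\|x\|_2^2$. For each red point $z$, include the $2n+1$ points $z'\in\{z,\ z\pm\eta e_1,\dots,z\pm\eta e_n\}$ with responses $\|z'\|_2^2+\Lambda$. We claim that $\rho=0$ if and only if all red–blue squared distances exceed $\Lambda$.

Suppose they all exceed $\Lambda$, so that they are at least $\Lambda+\frac12$. Give every design point the slope equal to twice its position. The only constraints of (1) that are not automatic are $\|x-z'\|_2^2\ge\Lambda$ for blue $x$. These hold because $\|x-z'\|_2^2\ge\|x-z\|_2^2-2\eta W$.

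Conversely, suppose $\rho=0$, and let $\xi$ be a feasible slope at a red point $z$. The constraints at $z\pm\eta e_k$ force $\|\xi-2z\|_\infty\le\eta$. The constraint at a blue point $x$ then gives

$$\|x-z\|_2^2\ge\Lambda+(\xi-2z)^{\mathsf T}(x-z)\ge\Lambda-\tfrac18 .$$

The left side is an integer, so it exceeds $\Lambda$. This proves the claim.

An output with $\|y-y^*\|_2\le\rho/2$ equals $\bar y$ exactly when $\rho=0$. Binary search on $\Lambda$ completes the proof. ∎

## IV. Conclusion

We showed that the LS estimator for CR can be approximated in subquadratic time in every fixed dimension, with no assumption on the data. The error bound is relative to the residual, the output satisfies all shape constraints, and the cost grows like $1/\epsilon$. The exponent of $N$ matches the classical exponent for bichromatic closest pair, which reduces to the problem.

These results are theoretical. The constants and the powers of the logarithm grow with $n$, the inner loop is sequential, and we have not implemented the method. Interior point methods have better bounds when $\epsilon$ is very small. It remains open whether the same total work can be achieved with small parallel depth.
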